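# On the Memory Needed for Differentially Private Longest Increasing Subsequence Computation in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of the longest increasing subsequence (LIS) is a basic measure of trend in a data stream. Bonomi and Xiong showed how to release it continually under event-level differential privacy, and left open the design of algorithms with small memory. We determine how far memory and additive error can be reduced together. Consider a sliding window of $W$ symbols, possibly the whole stream, over an alphabet of size at least $W$. Standard arguments show that error $E\ge1$ requires $\Omega(W/E)$ bits, even without privacy. For the whole stream, they show that $\Omega((W/E)^2)$ bits are required if pure privacy is obtained by post-processing a black-box approximation. Our main result is a construction showing that the first bound is the true limit. For every $1\le S\le W$, we give a purely $\alpha$-differentially private mechanism ($\alpha\le1$) that uses $\tilde O(S)$ bits and, with high probability, has error $\tilde O(W/(\alpha S))$ at all times. For constant $\alpha$, this is optimal up to factors polylogarithmic in the stream length and alphabet size. The time per symbol is polynomial in the window and alphabet sizes.

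## 1 Introduction

Applications that monitor prices or sensor readings often need to know how close the recent data are to being sorted. When the data are sensitive, the whole sequence of answers must be private. When the stream is long, the answers must also be computed without storing it.

Bonomi and Xiong [5] posed this problem for the length of the LIS. Their binary decomposition adds up noisy LIS lengths of dyadic blocks. It loses a logarithmic multiplicative factor and uses linear memory in the worst case. They observe that the small sketches of [14, 20] do not directly reduce the noise, because one symbol may influence many outputs of a sketch. They list small-memory algorithms and better sliding windows as future work.

The difficulty is that approximation is unstable. Changing one symbol changes the LIS length by at most one. However, it may move the output of a sketch across its whole error range, in a different direction at every step. Noise that hides such changes is far larger than the error of the sketch. We show that this loss is unavoidable for black-box methods, but that it is not inherent in the problem.

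**Our Contributions.** Let $T$ be the stream length, $W$ the window length, $N$ the alphabet size and $\alpha\le1$ the privacy parameter.

- We record two lower bounds, for $N\ge W$ and error at least one. A private mechanism with $S$ bits has error $\Omega(W/S+\min\{W,1/\alpha\})$. For $W=T$, a black-box privatization of an $S$-bit algorithm has error $\Omega(\min\{T,T/\sqrt{\alpha S}\})$. Both proofs adapt known arguments.
- Our main result is that the first bound is attained. For every $1\le S\le W$ and fixed integer $c\ge1$, we construct an $\alpha$-differentially private mechanism with $\tilde O(S)$ bits and, with high probability, error $\tilde O(W/S+(W/S)^{1/c}/\alpha)$.
- The main tool is a compression of Monge matrices that is Lipschitz for the variation along monotone paths.

For example, take $W=T$, constant $\alpha$ and about $\sqrt T$ bits. Black-box methods have error at least about $T^{3/4}$, while the optimal error is about $T^{1/2}$.

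Section 2 reviews earlier work, and Section 3 gives the model and the lower bounds. Sections 4 and 5 develop the block summaries, and Section 6 presents the mechanism. Section 7 collects the results and Section 8 concludes.

## 2 Related Work

**Continual Release.** Binary tree noise is due to Chan et al. [7] and Dwork et al. [10]. Fichtenberger et al. [12] apply it to statistics whose difference sequences have small sensitivity, and our last step does the same.

**Private LIS.** After [5], Blocki et al. [4] privatized a single approximate answer for a sliding window. The closest result to ours is by Gogate, Tomashevsky and Zhou [13], who privatize any suitable approximation of a monotone statistic. With the algorithm of [14], they obtain relative error $\gamma$ and additive error $\tilde O(1/(\alpha\gamma))$ for the whole stream, in space $\tilde O(\sqrt{T/\alpha}/\gamma)$. As a worst-case additive guarantee, this is never better than $\sqrt{T/\alpha}$. Smooth histograms [6] and their private version [11] transfer multiplicative guarantees to windows.

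**Non-private Summaries.** Gopalan et al. [14] approximate the LIS within a factor $1+\gamma$ in space $\tilde O(\sqrt{T/\gamma})$, and show that exact computation needs linear space. Saks and Seshadhri [20] obtain additive error $E$ in randomized space $\tilde O(T/E)$. Naumovitz and Saks [19] give a deterministic algorithm with polylogarithmic space for any fixed $E/T$.

**Techniques.** We use Tiskin's representation of subsequence scores by dominance counts and min-plus products [22], Topkis's lattice arguments [23], and merge-and-reduce [3]. Our compression is related to the q-digest [21], to the approximate range tree of Wei and Yi [24], and to Gorbachev's sparse approximations of Monge matrices [15]. To our knowledge, none of these has the stability guarantee that we need. Randomizing thresholds to gain stability is a familiar device [18], and our norm is the classical Arzelà variation [8].

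## 3 Preliminaries

A stream is a sequence $\sigma(1),\dots,\sigma(T)$ over $\{1,\dots,N\}$, fixed in advance. Let $2\le W\le T$. We write $L_t$ for the length of the longest strictly increasing subsequence of the last $\min\{t,W\}$ symbols at time $t$. The case $W=T$ is the whole stream. We set
$$h=\lceil\log_2(W+N+1)\rceil,\qquad M=2^h.$$
The notation $\tilde O$ hides powers of $\log(TN/\delta)$, where $\delta\le1/2$ is the failure probability. The *variation* of a sequence is the sum of the absolute differences of consecutive terms.

### 3.1 Differential Privacy

**Definition 1** ([7, 10]). Two streams are neighbors if they differ in one position. A mechanism $\mathcal M$ is $\alpha$-differentially private if $\Pr[\mathcal M(\sigma)\in\mathcal O]\le e^\alpha\Pr[\mathcal M(\sigma')\in\mathcal O]$ for all neighbors $\sigma,\sigma'$ and all sets $\mathcal O$ of output sequences.

We assume $0<\alpha\le1$. We use the Laplace mechanism [9]: if a vector changes by at most $D$ in $\ell_1$ between neighbors, then adding independent $Lap(D/\alpha)$ noise to its coordinates is $\alpha$-differentially private. Memory includes workspace, and a stored Laplace variable counts as one word of $O(h)$ bits. The lower bounds hold even if storing randomness is free.

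### 3.2 A Lower Bound for All Mechanisms

The following is a scaled version of the bound for exact computation in [14].

**Theorem 2** (General Lower Bound). *Let $N\ge W$ and $E,S\ge1$. Suppose that an algorithm with $S$ bits reports $L_W$ within $E$ with probability at least $2/3$ on every stream. Then $E=\Omega(W/S)$. If it is $\alpha$-differentially private, then also $E=\Omega(\min\{W,1/\alpha\})$.*

*Proof.* Let $g=\lfloor2E\rfloor+1$ and $k=\lfloor W/(3g)\rfloor$. We may assume $k\ge1$, since otherwise $E=\Omega(W)$. Let $R_j$ be the run $(j-1)g+1,\dots,jg$.

Alice holds $z\in\{0,1\}^k$ and feeds $R_{2-z_1},R_{4-z_2},\dots,R_{2k-z_k}$ to the algorithm. Bob holds an index $j$. He continues with $R_{2j},R_{2j+1},\dots,R_{2k}$ and then repeats the last symbol. The distinct values of this stream form an increasing subsequence, so $L_W=g(2k-j+z_j)$. Bob therefore learns $z_j$. This Index problem requires $\Omega(k)$ bits of one-way communication, even with public coins [17].

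For the second claim, the streams $1,1,\dots,1$ and $1,2,\dots,g+1,1,\dots,1$ differ in $g$ positions, and their values of $L_W$ differ by $g>2E$. Hence $2/3\le e^{\alpha g}/3$. □

### 3.3 Black-Box Privatization: A Baseline Approach

**Definition 3.** Let $\kappa\ge1$ be an integer. A *$\kappa$-tracker* is a deterministic online algorithm that always outputs an integer within $\kappa$ of $L_t$. A *$\kappa$-wrapper with error $E$* is a randomized map $\mathcal R$ on output sequences with the following property. Composed with any $\kappa$-tracker, it is $\alpha$-differentially private, and on every stream all its answers are within $E$ with probability at least $2/3$.

The transformation of [13], applied to a deterministic algorithm with additive error, is of this kind. The next proof is a packing argument [16]. For $\kappa=1$, it is essentially the bound of Andersson et al. [1] for prefix-sum neighboring streams.

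**Theorem 4** (Baseline Lower Bound). *Let $W=T\le N$. A $\kappa$-wrapper with error $E\ge1$ has $E=\Omega(\min\{T,\sqrt{\kappa T/\alpha}\})$. If some $\kappa$-tracker uses $S$ bits, then $E=\Omega(\min\{T,T/\sqrt{\alpha S}\})$.*

*Proof.* A *profile* is a sequence $f$ with $f_1=f_2=1$ and increments in $\{0,1\}$. Let $\sigma_f(t)=t$ when $f$ rises at time $t$, and $\sigma_f(t)=1$ otherwise. Then $L_t=f_t$. The same is true of the neighbor $\sigma'_f$ whose first symbol is $2$.

Let $f'$ be a profile with $\max_t|f_t-f'_t|\le\kappa$. Some $\kappa$-tracker follows $f'$ on prefixes of $\sigma'_f$ and is exact on all other inputs. So the laws of $\mathcal R(f)$ and $\mathcal R(f')$ agree within a factor $e^\alpha$.

Let $g=\lfloor2E\rfloor+1$. After time 2, take $k=\lfloor(T-2)/(2g)\rfloor$ segments of $2g$ steps. In each segment, let the profile rise on either the first or the last $g$ steps. Any two of these $2^k$ profiles differ somewhere by $g>2E$. They are also joined by $\lceil g/\kappa\rceil$ moves of size at most $\kappa$, obtained by sliding the rises. The events "the output is within $E$ of $f$" are disjoint, so
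$$2^k\cdot\tfrac23\, e^{-\alpha\lceil g/\kappa\rceil}\le1.$$
Thus $k=O(1+\alpha g/\kappa)$ and $T=O(g+\alpha g^2/\kappa)$. Finally, Theorem 2 gives $\kappa=\Omega(T/S)$. □

## 4 Decomposition into Tables

The blocks $(1,2),(3,4)$ and $(3,4),(1,2)$ have the same LIS lengths but combine differently. We therefore summarize a block by its behavior on every range of values.

For a finitely supported signed measure $\xi$ on $\mathbb Z^2$, write
$$\xi[u,v]=\xi(\{(x,y):x\le u,\ y>v\}).$$
Let $u^+=\max\{u,0\}$. A pair $(u,v)$ is *legal* if $u^+\le v\le N$. We write $|\xi|_\infty$ for the maximum of $|\xi[u,v]|$ over legal pairs.

**Definition 5.** A *table of length $n$* is a nonnegative measure $A$ on $\{(x,y):-n<x<y,\ 1\le y\le N+1\}$. Its total mass is $|A|$.

The function $A[u,v]$ is nondecreasing in $u$, nonincreasing in $v$, and submodular (Monge), because this holds for each atom.

Order $\mathbb Z^2$ coordinatewise. We define $\|\xi\|$ as the largest variation of $\xi[p_1],\dots,\xi[p_k]$ over all chains $p_1\le\dots\le p_k$. Every chain extends at both ends to points where $\xi[\cdot]=0$, so we may always pad this sequence with zeros.

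A *staircase* is a set $\Lambda$ closed under decreasing $x$ and increasing $y$. Put
$$\mathrm{col}_\Lambda(\xi)=\sum_x\Big|\sum_{y:(x,y)\in\Lambda}\xi(x,y)\Big|,\qquad \mathrm{row}_\Lambda(\xi)=\sum_y\Big|\sum_{x:(x,y)\in\Lambda}\xi(x,y)\Big|.$$

**Lemma 6** (Chain Norm).

1. *We have $\|\xi\|=\max_\Lambda(\mathrm{col}_\Lambda(\xi)+\mathrm{row}_\Lambda(\xi))$ and $|\xi[p]|\le\|\xi\|\le2\|\xi\|_1$.*
2. *The norm does not increase if $\xi$ is restricted to a staircase, or pushed forward by nondecreasing maps of the two coordinates.*
3. *For a difference of tables, the norm is attained on a chain of legal pairs padded with zeros.*
4. *We can write $\xi[\cdot]=F-G$, where $F$ and $G$ are nondecreasing with values in $[0,2\|\xi\|]$.*

*Proof.* (1) Refine a chain to a path of unit steps across a box containing the support. Let $\Lambda$ be the union of the sets $\{x\le u,y>v\}$ over the points $(u,v)$ of the path. A horizontal step changes $\xi[\cdot]$ by the mass of one column of $\Lambda$. A vertical step changes it by minus the mass of one row. Every staircase in the box arises from such a path. The inequalities follow at once.

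(2) Intersections of staircases are staircases, and so are their preimages under such maps. Merging rows or columns cannot increase either sum.

(3) Replace $\Lambda$ by $\Lambda\cap\{x<y\}$. Its path from $(-n,0)$ consists of legal pairs until it reaches $v=N+1$, where $\xi[\cdot]=0$.

(4) Let $F(p)$ be the largest variation along a chain ending at $p$. Then $|\xi[p]|\le F(p)\le\|\xi\|$, and $F(p')-F(p)\ge|\xi[p']-\xi[p]|$ for $p\le p'$. Take $G=F-\xi[\cdot]$. □

Let $A$ and $B$ be tables of lengths $n$ and $n'$. For legal $(u,v)$, define
$$C(u,v)=\min_{w\in Z(u,v)}\big(A[u,w]+B[w,v]\big),\qquad Z(u,v)=\begin{cases}\{u^+,\dots,v\}&u\ge-n,\\ \{u+n\}&u<-n.\end{cases}\tag{1}$$

**Lemma 7** (Product). *There is a unique table $A*B$ of length $n+n'$ with $(A*B)[u,v]=C(u,v)$ on legal pairs. The product is associative and $|A*B|\le|A|+|B|$. If $A',B'$ have the same lengths as $A,B$, then*
$$\|A*B-A'*B'\|\le\|A-A'\|+\|B-B'\|,$$
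*and the same inequality holds for $|\cdot|_\infty$.*

*Proof.* The triples $(u,w,v)$ allowed in (1) are closed under coordinatewise minimum and maximum, and the objective is submodular. Applying this to two optimal triples shows that $C$ is submodular. It also shows that the least minimizer $w$ is nondecreasing in $(u,v)$.

For $u\le-n$ we have $C(u,v)=B[u+n,v]$. For $u\ge-n$, increasing $u$ shrinks $Z$ and does not decrease the objective. So $C$ is nondecreasing in $u$ and vanishes for $u\le-n-n'$. Set $C(u,N+1)=0$. For $x<y$ and $1\le y\le N+1$, the atom at $(x,y)$ must be
$$C(x,y-1)-C(x-1,y-1)-C(x,y)+C(x-1,y).$$
This is nonnegative, by submodularity if $y\le N$ and by monotonicity if $y=N+1$. These atoms telescope to $C$. Associativity holds because both bracketings minimize the same sum over the same intermediate points.

The mass on $x\le0$ is $C(0,0)=A[0,0]+B[0,0]$. A column $x\ge1$ has mass $C(x,x)-C(x-1,x)$. Here $C(x,x)=A[x,x]+B[x,x]$ and $C(x-1,x)\ge A[x-1,x]+B[x-1,x]$. Summing gives the mass bound.

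The bound for $|\cdot|_\infty$ is immediate. For the chain norm, interpolate linearly from $(A',B')$ to $(A,B)$ with a parameter $r\in[0,1]$. For all but finitely many $r$, the derivative of $C(u,v)$ is
$$(A-A')[u,w]+(B-B')[w,v],$$
where $w$ is the least minimizer. When $(u,v)$ runs along a chain, so do $(u,w)$ and $(w,v)$. The zero-padded sequence of derivatives therefore has variation at most $\|A-A'\|+\|B-B'\|$. Integrate over $r$ and apply Lemma 6(3). □

**Example 8.** For a symbol $a$, let $X_a$ be the table of length one with unit atoms at $(0,a)$ and $(a,N+1)$. On legal pairs, $X_a[u,v]$ is $0$ if $u<0$ or $u<a\le v$, and is $1$ otherwise. Consequently, for $0\le i\le n$,
$$(X_{a_1}*\dots*X_{a_n})[-i,N]=n-i-LIS(a_{i+1},\dots,a_n).\tag{2}$$
Indeed, (1) skips the first $i$ symbols. It then chooses $0\le w_i\le\dots\le w_n=N$ and pays one for each $a_j\notin(w_{j-1},w_j]$.

## 5 Stable Compression

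Call a table *rounded* if its atoms are multiples of $M^{-2}$. Products of rounded tables are rounded.

**Theorem 9** (Compression). *There is a power of two $K=\Theta(h^3)$ such that, for each integer $q\ge1$, there is a length-preserving map $\mathcal C_q$ on rounded tables of length at most $W$ with the following properties.*

1. *$|\mathcal C_qA|\le|A|$ and $|\mathcal C_qA-A|_\infty\le7hq$.*
2. *$\|\mathcal C_qA-\mathcal C_qA'\|\le K\max\{1,\|A-A'\|\}$.*
3. *If $|A|\le2sq$ with $s\ge1$, then $\mathcal C_qA$ occupies $O(hs)$ rows and columns and has a description of $O(h^3s)$ bits. The description can be computed in that space from access to the atoms of $A$. Any atom of $\mathcal C_qA$ can be computed from it with $O(h^4)$ further bits. Both computations take time polynomial in $M$.*

We work on the $M\times M$ grid $\{1-W,\dots,M-W\}\times\{1,\dots,M\}$. Dyadic intervals arise by repeatedly halving an axis, and a dyadic rectangle is a product of two of them. Its *pieces* are the at most four rectangles obtained by halving each side of length at least two. A staircase *cuts* a rectangle if it contains some but not all of its points.

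**Lemma 10** (Cut Rectangles). *For every staircase $\Lambda$,*
$$\sum_{R\text{ dyadic, cut by }\Lambda}\ \ \sum_{R'\text{ piece of }R}|\xi(R')|\le8(h+1)^2\|\xi\|.$$

*Proof.* Fix one of the $(h+1)^2$ shapes, so that the rectangles form a coarse grid. If one rectangle meets $\Lambda$, then every rectangle strictly above and to the left of it lies in $\Lambda$. Hence the cut rectangles form a chain. Put the lowest cut rectangle of each coarse column in a first class, and the others in a second class. By the chain property, the second class has at most one member in each coarse row.

Let $I_k\times J_k$ be the upper halves of the rectangles in the first class. The $I_k$ are disjoint and increasing, and the endpoints of the $J_k$ are nondecreasing. Consider the staircases
$$\bigcup_k\{x\le\max I_k,\ y\ge\min J_k\}\quad\text{and}\quad\bigcup_k\{x\le\max I_k,\ y>\max J_k\}.$$
In each column of $I_k$ they differ exactly by $J_k$. Therefore $\sum_k\sum_{x\in I_k}|\xi(\{x\}\times J_k)|\le2\|\xi\|$. The same holds for the lower halves, or for the whole rectangles if their height is one. So the first class contributes at most $4\|\xi\|$. The second class is treated in the same way, using rows. □

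*Proof of Theorem 9.* The map has three steps. The first makes the marginals sparse. The second makes the coordinates independent inside light rectangles. The third rounds the result. In each step, $\nu$ and $\nu'$ denote two inputs to that step, and $\xi=\nu-\nu'$.

**Step 1: sparse marginals.** Fix a threshold $\theta$. On each axis, keep halving every interval that has length at least two and whose strip has mass greater than $\theta$. Move each $x$ to the largest point of its final interval, and each $y$ to the smallest point of its final interval. Average the resulting measures over $\theta$ uniform in $[q,2q]$.

The value at $(u,v)$ is affected only by the interval containing both $u$ and $u+1$, and by the one containing both $v$ and $v+1$. Their strips have mass at most $\theta$, so the error is at most $4q$.

For stability, fix $\theta$ and move both inputs according to the common refinement of their partitions. By Lemma 6(2), the results are within $\|\xi\|$. Passing to the refinement affects an input only on its own final intervals that the other input splits. On each of these it moves mass at most $2q$, which costs at most $8q$ in norm.

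An interval is split for exactly one input with probability at most $|\xi(\text{its strip})|/q$. By Lemma 6(1), these probabilities sum to at most $h\|\xi\|/q$ over both axes. So Step 1 is $(1+8h)$-Lipschitz.

**Step 2: decoupling.** A *cell* is a dyadic rectangle with both sides of length at least two. Let $\mathcal H$ be a family of cells closed under passing to larger cells. For a dyadic $x$-interval $I$ of length at least two, let $\mathcal P_I$ be the partition of the $y$-axis into the maximal dyadic $J$ with $I\times J\notin\mathcal H$. This partition becomes coarser as $I$ shrinks.

We define a measure $\mu=D_{\mathcal H}\nu$ by distributing the mass of each row of $\nu$ from long intervals to short ones. For a half $I'$ of $I$ and $y\in J\in\mathcal P_I$, put
$$\mu(I'\times\{y\})=\mu(I\times\{y\})\,\frac{\nu(I'\times J)}{\nu(I\times J)},\tag{3}$$
where $0/0=1/2$. Since the partitions become coarser, induction gives
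$$\mu(I\times J)=\nu(I\times J)\quad\text{and}\quad\mu(I'\times J)=\nu(I'\times J)\qquad(J\in\mathcal P_I).\tag{4}$$

Three properties follow.

- The measure $\mu$ has the same two marginals as $\nu$.
- It gives the same mass as $\nu$ to each piece of a cell in $\mathcal H$.
- On any other cell, its four piece masses form a matrix of rank at most one.

A nonnegative matrix of rank at most one is determined by its row and column sums. So these properties determine $\mu$, by induction from large rectangles to small ones. They are symmetric in the axes. Hence the construction with the axes exchanged gives the same $\mu$.

Step 2 outputs the average of $D_{\mathcal H_\theta}\nu$ over $\theta\in[q,2q]$, where $\mathcal H_\theta$ consists of the cells of $\nu$-mass greater than $\theta$.

*Error.* A proper initial segment of the $x$-axis is a disjoint union of at most $h$ dyadic intervals $I'$, each a half of some $I$. By (4), the error on $I'\times\{y>v\}$ comes only from a $J\in\mathcal P_I$ containing both $v$ and $v+1$. Then $I\times J$ is a cell of mass at most $\theta$. The total error is therefore at most $2hq$.

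*Stability for a fixed family.* Fix $\Lambda$ and $\mathcal H$. We pass from $D_{\mathcal H}\nu$ to $D_{\mathcal H}\nu'$ in stages and bound $\mathrm{row}_\Lambda$ of each change. First we replace the row masses, at cost at most $\|\xi\|$. Then we replace the ratios in (3), one pair $(I,J)$ at a time, starting from the longest $I$.

Let $R=I\times J$ have left and right halves $R_0$ and $R_1$. Let $p$ and $p'$ be the old and new ratios for $R_0$. By (4), the mass in $R$ at this stage is $\nu'(R)$. The replacement moves mass only within rows of $R$, so it costs nothing unless $\Lambda$ cuts $R$. The amount moved is
$$|p'-p|\,\nu'(R)=|\nu'(R_0)-p\,\nu'(R)|=|(1-p)\xi(R_0)-p\,\xi(R_1)|\le|\xi(R_0)|+|\xi(R_1)|.$$
By Lemma 10, the total cost is $O(h^2)\|\xi\|$.

*Stability under a change of family.* Let $\mathcal H'_\theta$ be the family defined by $\nu'$. We apply the previous bound to $\mathcal H_\theta\cup\mathcal H'_\theta$, and it remains to pay for enlarging each family to this union.

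Add the missing cells to $\mathcal H_\theta$ in decreasing order of area. Adding $R=I\times J$ changes only the ratios at $I$ for $y\in J$. It moves mass at most $\nu(R)\le2q$ within rows of $R$, so again it costs nothing unless $\Lambda$ cuts $R$. The same holds for $\nu'$ and $\mathcal H'_\theta$. A cell lies in exactly one family with probability at most $|\xi(R)|/q$. By Lemma 10, the average cost is $O(h^2)\|\xi\|$.

By the symmetry above, the same bounds hold for $\mathrm{col}_\Lambda$. So Step 2 is $O(h^2)$-Lipschitz.

**Step 3: rounding.** Delete the atoms with $x\ge y$, and round the others down to multiples of $M^{-2}$. If $A$ has length $n$, Steps 1 and 2 keep the support inside $\{x>-n,\ y\le N+1\}$. So the result is a table of length $n$.

Deletion changes no legal value and does not increase distances. Rounding changes a value by at most $1$ and a distance by at most $2$. Since $4q+2hq+1\le7hq$, claims 1 and 2 follow.

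**Storage.** Each level of an axis has at most $2s$ strips of mass greater than $q$, and larger thresholds give coarser partitions. So the output $\bar\nu$ of Step 1 occupies $O(hs)$ rows and columns. The later steps add none.

We store the marginals of $\bar\nu$, and the positions and piece masses of the at most $2sh^2$ cells of $\bar\nu$-mass greater than $q$. These masses are multiples of $1/(qM^4)$, so they have $O(h)$ bits. Each is computed by enumerating the atoms of $A$ and the $qM^2$ relevant ranges of $\theta$.

The stored data determine all ratios in (3). For fixed $\theta$, an atom is a product of $h+1$ rationals of $O(h)$ bits. As $\theta$ varies, it changes only at the masses of the $h^2$ cells containing it. Its average can therefore be computed exactly with $O(h^4)$ bits. □

## 6 Hierarchy Mechanism

Fix powers of two $s\le W$ and $b\ge K$. Let $m$ be the least integer with $b^m\ge W$, so that $1\le m\le h$. For $0\le\ell\le m$, put
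$$n_\ell=\min\{b^\ell,W\},\qquad \tau_\ell=n_\ell/s.$$
Then $\sum_{j\le\ell}\tau_j\le3\tau_\ell$ and $\sum_{j\ge\ell}1/\tau_j\le3/\tau_\ell$.

**Algorithm Description.** We divide the stream into epochs of $W$ symbols. The level-0 summary of a symbol $a$ is $X_a$. For $1\le\ell<m$, a level-$\ell$ summary is the product of $b$ consecutive summaries of level $\ell-1$, compressed by $\mathcal C_{\tau_\ell}$ if $n_\ell>s$. The product has mass at most $2n_\ell=2s\tau_\ell$, so Theorem 9(3) applies.

At time $t$, we have read $i=t\bmod W$ symbols of the current epoch. They are covered by fewer than $b$ summaries of each level, according to the base-$b$ digits of $i$. Let $A_\ell$ be the product of those of level $\ell$. An empty product is the zero table of length zero, which is an identity for $*$. Let $A_m$ be the product of the summaries covering the previous epoch. In the first epoch, $A_m$ is the zero table of length $W$.

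By (2), the value $(A_m*\dots*A_0)[-i,N]$ estimates $\min\{t,W\}-L_t$. However, repeated compressions may make nearly tied minimizers jump back and forth. We therefore use soft minima between the levels. Put $Q_0\equiv0$ and
$$Q_{\ell+1}(u)=-\tau_\ell\ln\sum_{w=u^+}^N\exp\Big(-\frac{A_\ell[u,w]+Q_\ell(w)}{\tau_\ell}\Big),\qquad V_t=Q_{m+1}(-i).\tag{5}$$
Each soft minimum is within $\tau_\ell\ln(N+1)$ of the minimum. Hence
$$\big|Q_{\ell+1}(u)-(A_\ell*\dots*A_0)[u,N]\big|\le3h\tau_\ell\tag{6}$$
for $0\le u\le N$, and also for $\ell=m$ and $u=-i$.

---
**Algorithm 1** Stable Hierarchy

**Input:** stream $\sigma$; parameters $W,\alpha,s,b$; the bound $\Gamma$ of Lemma 12.

For $t=1,2,\dots$, with $i=t\bmod W$:

1. Append $X_{\sigma(t)}$ to level 0.
2. If $i=0$, replace the factors of $A_m$ by the summaries of the finished epoch, empty the lower levels, and discard the stored noise.
3. Otherwise, for $\ell=1,\dots,m-1$: if level $\ell-1$ holds $b$ summaries, replace them by one summary of level $\ell$.
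4. From $i$ and the summaries, deterministically compute $\hat V_t$ with $|\hat V_t-V_t|\le1/W$.
5. Output $\min\{t,W\}-\hat V_t+\sum_J\eta_J$. Here $J$ runs over the dyadic intervals in the binary decomposition of $[1,i+1]$, and each $\eta_J\sim Lap(2(h+1)\Gamma/\alpha)$ is drawn once per epoch.

---

**Privacy Analysis.** Fix a table $A$ and $\tau>0$. Let $\mathcal S$ be the operator that takes $Q$ to the next function in (5). Let $\pi_Q(\cdot\mid u)$ be the distribution on $\{u^+,\dots,N\}$ proportional to the summands.

**Lemma 11** (Soft Minimum).

1. *The distribution $\pi_Q(\cdot\mid u)$ is stochastically nondecreasing in $u$.*
2. *If $\varphi$ is nondecreasing, then $\pi_{Q+\varphi}(\cdot\mid u)$ is stochastically at most $\pi_Q(\cdot\mid u)$, and $\mathcal S(Q+\varphi)-\mathcal SQ$ is nondecreasing.*
3. *If $|\varphi|\le\epsilon$, then $|\mathcal S(Q+\varphi)-\mathcal SQ|\le\epsilon$, and the two distributions are within total variation distance $\epsilon/\tau$.*

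*Proof.* For $u\le u'$, the difference $A[u',w]-A[u,w]$ is nonincreasing in $w$. So the likelihood ratio $\pi_Q(w\mid u')/\pi_Q(w\mid u)$ is nondecreasing, which gives claim 1. Multiplying by the nonincreasing function $e^{-\varphi/\tau}$ gives the first part of claim 2. Next,
$$\mathcal S(Q+\varphi)(u)-\mathcal SQ(u)=\int_0^1\mathbb E_{\pi_{Q+r\varphi}(\cdot\mid u)}[\varphi]\,dr.$$
Together with claim 1, this proves both statements about $\mathcal S$. Finally, the derivative in $r$ of the probability of an event $U$ is $-\mathrm{Cov}(\mathbf 1_U,\varphi)/\tau$, which has absolute value at most $\epsilon/\tau$. □

**Lemma 12** (Sensitivity). *For neighboring streams, the sequence $\hat V_t-\hat V'_t$, which is zero at $t=0$, has variation at most $\Gamma=O\big(bh^6(W/s)^{\log_bK}\big)$.*

*Proof.* We have $\|X_a-X_{a'}\|\le8$. The changed symbol passes through at most $1+\log_b(W/s)$ compressions, and in each product only one factor contains it. By Lemma 7 and Theorem 9, at any time the two runs differ in at most one table $A_\ell$, and
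$$\|A_\ell-A'_\ell\|\le\Delta:=8K(W/s)^{\log_bK}.$$
In particular, $d_t=V_t-V'_t$ satisfies $|d_t|\le\Delta$.

A *level-$\ell$ phase* is a maximal time interval within an epoch on which $\lfloor i/n_\ell\rfloor$ is constant. During it, $A_\ell,\dots,A_m$ are fixed. The times at which $A_\ell$ covers the changed symbol form at most $b$ such phases. When no table covers the symbol, $d_t=0$. We show that $d_t$ has variation $O(h^2\Delta)$ within each of these phases.

Fix such a phase. Let $\xi=A_\ell-A'_\ell$, and use the table $A'_\ell+r\xi$ at level $\ell$, where $r\in[0,1]$. At time $t$, define a Markov chain as follows. It starts at $w_{m+1}=-i$, and $w_j$ is drawn from the level-$j$ distribution $\pi_{Q_j}(\cdot\mid w_{j+1})$ for $j=m,\dots,\ell$. Differentiating (5) gives
$$d_t=\int_0^1\mathbb E_{t,r}\,\xi[w_{\ell+1},w_\ell]\,dr.$$
Fix $r$ and a nondecreasing $F$ with values in $[0,2\Delta]$. By Lemma 6(4), it suffices to bound the variation of $\Phi_t=\mathbb E_{t,r}F(w_{\ell+1},w_\ell)$.

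Consider a step from $t$ to $t+1$ inside the phase. Let $a$ be the new symbol, and let $b^k$ be the largest power of $b$ dividing $i+1$. Then $k<\ell$. We split the step into two parts.

*Arrival.* Keep the tables of time $t$, but start the chain at $-i-1$ and replace $Q_0$ by $\bar Q_0(w)=X_a[w,N]$. Let $\bar Q_j$ and $\bar\Phi$ be the resulting quantities. Since $\bar Q_0$ is nondecreasing, Lemma 11(2) shows inductively that every $\bar Q_j-Q_j$ is nondecreasing. By claims 1 and 2 of that lemma, the new chain can be coupled to stay at or below the old one. Hence $\bar\Phi\le\Phi_t$.

*Reorganization.* At time $t+1$, the tables above level $k$ are unchanged. The product of the others is obtained from the old $A_k*\dots*A_0*X_a$ by at most one compression at each level $1,\dots,k$. It is therefore within $21h\tau_k$ of that product in $|\cdot|_\infty$. By (6) and its analogue for $\bar Q$, the new $Q_{k+1}$ is within $27h\tau_k$ of $\bar Q_{k+1}$ on $\{0,\dots,N\}$.

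By Lemma 11(3), the same bound holds at all higher indices. The law of the chain thus changes by at most
$$\sum_{j\ge\ell}27h\tau_k/\tau_j\le81h\tau_k/\tau_\ell$$
in total variation. Combining the two parts gives
$$\Phi_{t+1}-\Phi_t\le162\,\Delta h\,\tau_k/\tau_\ell.$$

A phase has at most $n_\ell/n_k=\tau_\ell/\tau_k$ steps with a given $k$. So the increases of $\Phi$ sum to at most $162\Delta h^2$. As $\Phi$ stays in $[0,2\Delta]$, its variation is $O(h^2\Delta)$.

There are at most $b(m+1)$ phases, and each boundary between phases contributes at most $2\Delta$. The variation of $d_t$ is therefore $O(bh^3\Delta)$. The stored summaries differ at no more than $2W$ times, so using $\hat V_t$ instead of $V_t$ adds $O(1)$. □

**Theorem 13** (Hierarchy Privacy). *Algorithm 1 is $\alpha$-differentially private.*

*Proof.* In each epoch, list the first value of $\hat V$ followed by its increments. The first value can differ between neighbors in only one epoch. By Lemma 12, the combined lists therefore change by at most $2\Gamma$ in $\ell_1$. Each entry lies in at most $h+1$ dyadic intervals. So the vector of all dyadic sums has sensitivity at most $2(h+1)\Gamma$. The output is a function of the Laplace mechanism applied to this vector. □

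**Utility Analysis.** Compression errors add up over the levels, and each level contributes the same amount.

**Theorem 14** (Hierarchy Utility). *With probability at least $1-\delta$, all outputs of Algorithm 1 have error*
$$O\Big(h^2\,\frac Ws+\frac{bh^7}{\alpha}\Big(\frac Ws\Big)^{\log_bK}\log\frac T\delta\Big).$$

*Proof.* Let $e_\ell$ be the largest $|\cdot|_\infty$-distance between a level-$\ell$ summary and the exact table of its block. Then $e_0=0$ and $e_\ell\le be_{\ell-1}+7h\tau_\ell$, so $e_\ell\le7h\ell\, n_\ell/s$. The stored summaries cover at most $2W$ symbols. By (2) and (6),
$$|\min\{t,W\}-V_t-L_t|\le14h^2W/s+3hW/s.$$
The noise is a sum of $k\le1+\log_2W$ independent Laplace variables of scale $\lambda=2(h+1)\Gamma/\alpha$. Each has $\mathbb E\,e^{\eta/(2\lambda)}=4/3$. So the sum exceeds $z$ in absolute value with probability at most $2(4/3)^ke^{-z/(2\lambda)}$. A union bound over $t$ completes the proof. □

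**Space and Time Analysis.** We must evaluate (5) without storing a function on the whole alphabet.

**Theorem 15** (Hierarchy Complexity). *Algorithm 1 uses $O(bh^4s)$ bits, and time polynomial in $W+N$ per symbol.*

*Proof.* There are $O(bh)$ summaries of $O(h^3s)$ bits each. An uncompressed summary also fits this bound, since it has integer atoms and mass at most $2s$. The tables $A_\ell$ are kept only as lists of factors.

Partition $\{0,\dots,N\}$ into $P=O(bh^2s)$ intervals, starting a new interval at each occupied row or column. The values of a summary depend on a nonnegative argument only through its interval. In a product evaluated at $(u,v)$, each nonnegative intermediate point can thus be moved down to the start of its interval or to $u^+$, whichever is larger. So any entry, and hence any atom, of a product is computed by dynamic programming over $P+1$ values. This supplies the access required by Theorem 9. It also shows that $A_\ell[u,w]$, for $w\ge u^+$, depends on $w$ only through its interval.

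To evaluate (5), sweep $u$ from $N$ down to $0$. For each level $\ell$ and interval $I$, maintain
$$-\tau_\ell\ln\sum_{w\in I,\,w\ge u}e^{-Q_\ell(w)/\tau_\ell}.$$
For each $u$, process the levels in increasing order. Update the numbers of level $\ell$ with $Q_\ell(u)$, and then compute $Q_{\ell+1}(u)$ from them. At the end, the numbers of level $m$ give $Q_{m+1}(-i)$.

This stores $O(hP)$ numbers. It performs polynomially many soft minima and additions of exact table entries, and neither operation amplifies absolute errors. So $O(h)$ bits per number give accuracy $1/W$. Finally, only $O(h)$ noise variables are needed at any time. □

## 7 Summary of Results

**Corollary 16.** *Let $1\le S\le W$ and $0<\alpha\le1$, and fix an integer $c\ge1$. There is an $\alpha$-differentially private mechanism with $\tilde O(S)$ bits that, with probability at least $1-\delta$, reports every $L_t$ with error*
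$$\tilde O\big(W/S+(W/S)^{1/c}/\alpha\big).$$
*If $N$, $T$ and $1/\delta$ are polynomial in $W$, there is also one with $S\,W^{o(1)}$ bits and error $(W/S+1/\alpha)\,W^{o(1)}$.*

*Proof.* Let $s$ be the largest power of two not exceeding $S$, and apply Theorems 13–15. For the first claim, take $b=K^c$. For the second, take $b=K2^{\lceil\sqrt h\rceil}$. Then both $b$ and $(W/s)^{\log_bK}$ are $2^{O(\sqrt h\log h)}$. □

Table 1 compares the bounds. For constant $\alpha$, Corollary 16 matches Theorem 2 up to polylogarithmic factors at every memory size. When the parameters are polynomial in $W$, it matches the dependence on $\alpha\ge1/W$ as well, up to $W^{o(1)}$.

**Table 1:** Error and worst-case memory. The lower bounds assume $N\ge W$ and error at least one.

| Method | Error | Memory |
|---|---|---|
| Baseline of [5], $W=T$ | $\tilde O(T/\alpha)$ | $\tilde O(T)$ |
| Binary decomposition [5] | factor $O(\log W)$, plus $\tilde O(1/\alpha)$ | $\tilde O(W)$ |
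| [13] with [14], $W=T$ | $\gamma L_t+\tilde O(1/(\alpha\gamma))$ | $\tilde O(\sqrt{T/\alpha}/\gamma)$ |
| Any wrapper, $W=T$ | $\Omega(\min\{T,T/\sqrt{\alpha S}\})$ | $S$ |
| Any private mechanism | $\Omega(W/S+\min\{W,1/\alpha\})$ | $S$ |
| Algorithm 1 | $\tilde O(W/S+(W/S)^{1/c}/\alpha)$ | $\tilde O(S)$ |

Some logarithmic loss is unavoidable when $S=W$. The streams $\sigma_f$ of Theorem 4 encode binary counting, for which the expected maximum error under pure privacy is $\Omega(\log^2W)$ at fixed $\alpha<1$ [2].

## 8 Conclusions

For constant privacy and an alphabet of size at least $W$, the best product of memory and additive error for the LIS problem of Bonomi and Xiong is $W$, up to polylogarithmic factors. This holds for the whole stream and for sliding windows, and it is the same as without privacy. Black-box privatization cannot reach this trade-off, but a summary that is stable along monotone paths does.

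Our logarithmic factors are large, and our update time is much worse than that of [5]. It remains open whether the same trade-off is possible with polylogarithmic update time. It is also open whether $\tilde O(S)$ bits suffice for error $\tilde O(W/S+1/\alpha)$ at every $\alpha$.
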